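# Linear Programming SVM Classifiers on Separable Data: A Sharp Logarithmic Loss in the Worst Case

Claude

*Autonomous unpublished manuscript*

The known error bounds for linear programming support vector machines on separable data contain logarithmic factors. We show that in the worst case one such factor is caused by the algorithm, and that the quadratic programming SVM avoids it. For distributions with margin $\gamma$, the worst-case error of the linear programming SVM on $m\gg\gamma^{-2}$ examples has order $\log(m\gamma^2)/(m\gamma^2)$. The lower bound holds for Gaussian and linear kernels in high dimension. For weakly separable distributions and kernels with logarithmic complexity exponent $s>1$, we construct a kernel and a distribution on which the rate $(\log m)^s/m$ of Wu and Zhou is attained. Both lower bounds hold for every trade-off parameter and every exact solution. Under the same weak separability and complexity assumptions, the quadratic programming SVM with a large trade-off parameter has the rate $(\log m)^{s-1}/m$, which no algorithm can improve in general.

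## 1 Introduction

The support vector machine (SVM) of Cortes and Vapnik (1995) penalizes a Hilbert space norm and is trained by quadratic programming (QP). Vapnik (1998) proposed a variant that penalizes the sum of the coefficients and is trained by linear programming (LP). Wu and Zhou (2005) proved its convergence by comparing it with the QP solution, a device they called a stepping stone. Their fastest rates concern separable distributions and equal $1/m$ up to logarithms. This paper determines how far those rates can be improved.

Let $X$ be a compact metric space and $K$ a Mercer kernel on $X$, with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$, and assume $\kappa>0$. We regard a function $f=f^*+b$ as a pair $(f^*,b)\in\mathcal H_K\times\mathbb R$. For a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ drawn independently from a distribution $\rho$ on $X\times\{1,-1\}$, put
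$$\mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\big(1-y_if(x_i)\big)_+ .$$
An *LP-SVM solution* $f_{\mathbf z}$ with trade-off parameter $C>0$ is any minimizer in
$$\min\Big\{\mathcal E_{\mathbf z}(f)+\frac1C\sum_{i=1}^m\alpha_i:\ f=\sum_{i=1}^m\alpha_iy_iK_{x_i}+b,\ \alpha_i\ge0,\ b\in\mathbb R\Big\}.\tag{1.1}$$
A *QP-SVM solution* $\widetilde f_{\mathbf z}$ is any minimizer in
$$\min\Big\{\mathcal E_{\mathbf z}(f)+\frac1{2C}\|f^*\|_K^2:\ f^*\in\mathcal H_K,\ b\in\mathbb R\Big\}.\tag{1.2}$$
The misclassification error is $\mathcal R(f)=\rho\{\operatorname{sgn}f(x)\ne y\}$, where $\operatorname{sgn}0=1$. All distributions below have Bayes error zero.

The bounds of Wu and Zhou rest on uniform convergence, so they cannot distinguish the classifier that the algorithm returns from the worst one that fits the sample. The distinction matters. In a class of VC dimension $d$, the worst consistent classifier can have error of order $d\log(m/d)/m$ (Haussler et al. 1994; Auer and Ortner 2007). The hard margin QP-SVM in $\mathbb R^d$ has error $O(d/m)$ with high probability (Bousquet et al. 2020).

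We show that the LP-SVM can behave like the worst consistent classifier. As in the lower bounds just cited, we use the coupon collector phenomenon: a sample misses some points of mass about $(\log m)/m$. The difficulty is to force the optimum of (1.1) to misclassify those very points, whatever the value of $C$. We give two mechanisms. The first uses the linearity of the penalty, which puts all the weight on one center. The second uses the feature that Wu and Zhou identified as the main obstacle to their analysis, namely that the hypothesis space depends on the sample. It works for kernels arbitrarily close to kernels of low rank.

## 2 Main Results

We begin with distributions that have a margin.

**Definition 2.1.** The distribution $\rho$ is *strictly separable with margin* $\gamma>0$ if some $f$ with $\|f^*\|_K=1$ satisfies $yf(x)\ge\gamma$ almost surely.

For such distributions and $C>m/\gamma^2$, the leave-one-out argument (Vapnik 1998; Vapnik and Chapelle 2000) gives
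$$\mathbf E\,\mathcal R(\widetilde f_{\mathbf z})\le\frac{4\kappa^2/\gamma^2+2}{m+1}.\tag{2.1}$$
We recall the proof in Remark 3.1. Grønlund et al. (2020) showed that *some* large margin hyperplane can be worse by a logarithmic factor. Høgsgaard et al. (2023) proved a logarithmic loss for AdaBoost with an adversarial weak learner. For coefficient regularization, the later results known to us are upper bounds (e.g. Wu and Zhou 2008; Shi et al. 2011). Our first theorem shows that the LP-SVM itself suffers the loss.

Consider kernels on a Euclidean unit sphere of the form
$$K(x,x')=\varphi(\langle x,x'\rangle),\qquad \varphi(t)=\sum_{l\ge0}a_lt^l,\quad a_l\ge0,\quad a_1>0,\quad \varphi'(1)<\infty.\tag{2.2}$$
They include the linear kernel, the polynomial kernels $(1+\langle x,x'\rangle)^l$ and the Gaussian kernel of any fixed width.

**Theorem 1.** *For each $\varphi$ in (2.2) there are $c,\gamma_0,m_0>0$ with the following property. If $\gamma\le\gamma_0$ and $m\gamma^2\ge m_0$, then there is a distribution on the unit sphere of $\mathbb R^m$, strictly separable with margin $\gamma$, such that with probability at least $0.9$,*
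$$\mathcal R(f_{\mathbf z})\ge c\,\frac{\log(m\gamma^2)}{m\gamma^2}\qquad\text{for all }C>0\text{ and all solutions of (1.1)}.$$

There is a matching upper bound. It does not follow directly from the usual margin bounds, because the stepping stone only guarantees $\|f_{\mathbf z}^*\|_K\le\kappa/\gamma^2$, which leads to a factor $\gamma^{-4}$.

**Proposition 2.1.** *Let $K$ be any Mercer kernel, let $\rho$ have margin $\gamma$, and let $C>m/\gamma^2$. Put $k=\lceil6\kappa^2/\gamma^2\rceil$. For an absolute constant $c$ and every $0<\delta<1$, with confidence $1-\delta$,*
$$\mathcal R(f_{\mathbf z})\le c\,\frac{k\log(2+m/k)+\log(1/\delta)}{m}.$$

Next we fix both the kernel and the distribution, under the assumptions of Wu and Zhou. Let $\mathcal N(\varepsilon)$ be the covering number of the unit ball of $\mathcal H_K$ in the uniform norm.

**Definition 2.2.** The kernel has *logarithmic complexity exponent* $s\ge1$ if, for some $c_s>0$,
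$$\log\mathcal N(\varepsilon)\le c_s\big(\log(1/\varepsilon)\big)^s,\qquad0<\varepsilon\le1/2.\tag{H}$$

**Definition 2.3.** The distribution $\rho$ is *weakly separable with exponent* $\theta\in(0,\infty)$ and constant $\gamma_\theta>0$ if some $f$ with $\|f^*\|_K=1$ satisfies $yf(x)>0$ almost surely and
$$\rho_X\{|f(x)|<\gamma_\theta t\}\le t^\theta,\qquad t>0.\tag{2.3}$$

Under (H) and (2.3), Corollary 2.2(i) of Wu and Zhou (2005) states that, with any fixed confidence,
$$\mathcal R(f_{\mathbf z})=O\big((\log m)^s/m\big)\qquad\text{for }C=m^{(\theta+2)/\theta}.\tag{2.4}$$
For $s>1$ this cannot be improved at all.

**Theorem 2.** *Let $s>1$ and $0<\theta<\infty$. There are a Mercer kernel on $[0,1]$ satisfying (H), a weakly separable distribution with exponent $\theta$ and $\gamma_\theta=1/2$, and a constant $c>0$ with the following property. For all sufficiently large $m$, with probability at least $1-\exp(-m^c)$,*
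$$\mathcal R(f_{\mathbf z})\ge c\,\frac{(\log m)^s}{m}\qquad\text{for all }C>0\text{ and all solutions of (1.1)}.$$

Covering number arguments for the QP-SVM, such as those of Chen et al. (2004), also produce the power $s$. There one logarithm can be removed.

**Theorem 3.** (i) *Assume (H) with $s\ge1$, let $\rho$ be weakly separable with exponent $\theta$, and let $C>m^{1+4/\theta}/\gamma_\theta^2$. There is a constant $c$, depending only on $s,c_s,\kappa,\theta,\gamma_\theta$, such that for $m\ge2$ and $0<\delta<1$, with confidence $1-\delta-1/m$,*
$$\mathcal R(\widetilde f_{\mathbf z})\le\frac{c(\log m)^{s-1}+4\log(1/\delta)}{m}.$$
*Moreover, $\mathbf E\,\mathcal R(\widetilde f_{\mathbf z})\le c(\log m)^{s-1}/m$.*

(ii) *For the kernel of Theorem 2 there is $c'>0$ such that, for all large $m$, every learning algorithm has expected error at least $c'(\log m)^{s-1}/m$ on some weakly separable distribution with exponent $\theta$ and $\gamma_\theta=1/2$.*

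The restriction $s>1$ in Theorem 2 is necessary. By Lemma 3.3 below, $s=1$ forces $\mathcal H_K$ to have finite dimension, and then the LP-SVM loses nothing if ties are broken suitably.

**Proposition 2.2.** *Let $\dim\mathcal H_K=d<\infty$, and let $\rho$ and $C$ be as in Theorem 3(i). Let $f_{\mathbf z}$ be the solution of (1.1) with least $\|f^*\|_K^2+b^2$. With confidence $1-\delta-1/m$,*
$$\mathcal R(f_{\mathbf z})\le\frac{12(d+1)+4\log(1/\delta)}{m}.$$

The table collects the orders of the error for the best $C$, in the worst case over kernels and distributions.

| Assumptions | QP-SVM | LP-SVM |
|---|---|---|
| margin $\gamma$, $\kappa\le1$, $1\ll\gamma^{-2}\ll m$ | $1/(m\gamma^2)$ (classical) | $\log(m\gamma^2)/(m\gamma^2)$ |
| weakly separable, (H) with $s>1$ | $(\log m)^{s-1}/m$ | $(\log m)^s/m$ |
| weakly separable, (H) with $s=1$ | $O(1/m)$ | $O(1/m)$ with the above tie-breaking |

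**Remark 2.1.** The kernel in Theorem 2 is built for the purpose. Its effect comes from very small perturbations, so the theorem says nothing about approximate solutions of (1.1). The Gaussian kernel on a bounded subset of $\mathbb R^n$ satisfies (H) with $s=n+1$ (Zhou 2002), and Theorem 3(i) applies to it. We do not know whether the LP-SVM loses a logarithm for this kernel when $n$ is fixed.

## 3 Stepping Stone for Hard Margins

Suppose that the sample admits a function $f$ with
$$y_if(x_i)\ge1\ \text{ for all }i,\qquad\|f^*\|_K\le B.\tag{3.1}$$
For a nonempty set $S$ of indices, let $h_S$ minimize $\|f^*\|_K$ subject to $y_if(x_i)\ge1$ for $i\in S$. If only one label occurs in $S$, we take $h_S$ to be that constant. Write $h$ for the solution on the whole sample.

When both labels occur, the Karush–Kuhn–Tucker conditions provide $\alpha_i\ge0$, vanishing unless $y_ih(x_i)=1$, such that
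$$h^*=\sum_i\alpha_iy_iK_{x_i},\qquad\sum_i\alpha_iy_i=0,\qquad\sum_i\alpha_i=\|h^*\|_K^2\le B^2.\tag{3.2}$$
The last identity follows by taking the inner product of the first with $h^*$. It is the hard margin form of the stepping stone (Wu and Zhou 2005, Lemma 3.1). Since $h^*\ne0$, both labels have active constraints, so the offset of $h$ is unique.

**Lemma 3.1.** *If (3.1) holds and $C>mB^2$, then the solutions of (1.1) and (1.2) are exactly the minimizers of their respective penalties subject to $y_if(x_i)\ge1$ for all $i$.*

*Proof.* Let $P=\sum_i\alpha_i$ and $l=1$ for (1.1). Let $P=\|f^*\|_K^2$ and $l=2$ for (1.2). The constrained minimum $P_0$ is at most $B^2$, by (3.1) and (3.2).

Suppose that $\xi=\max_i(1-y_if(x_i))>0$. If $\xi<1$, then $f/(1-\xi)$ satisfies the constraints. In all cases, therefore, $P\ge(1-\xi)_+^lP_0\ge(1-l\xi)P_0$. The objective is then at least
$$\frac{\xi}{m}+\frac{(1-l\xi)P_0}{lC}>\frac{P_0}{lC},$$
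so $f$ is not optimal. □

The next lemma controls the effect of deleting sample points.

**Lemma 3.2.** *Suppose that both labels occur. Let $\alpha'\ge0$ be nonzero and supported on $\{i\in S:y_ih(x_i)=1\}$, with $\sum_i\alpha_i'y_i=0$. Put $g=\sum_i\alpha_i'y_iK_{x_i}$. Then*
$$\|h-h_S\|_\infty\le2\kappa\|h^*-g\|_K.$$

*Proof.* Put $u=h^*-h_S^*$. Since $h$ is feasible for $S$, the optimality of $h_S$ gives $\langle h_S^*,u\rangle_K\ge0$. Also
$$\langle g,u\rangle_K=\sum_i\alpha_i'\big(1-y_ih_S(x_i)\big)\le0.$$
Hence $\|u\|_K^2\le\langle h^*-g,u\rangle_K$, and so $\|u\|_K\le\|h^*-g\|_K$.

The function $h-h_S$ equals $u$ plus a constant. On the support of $\alpha'$ it is nonpositive at points with label $1$ and nonnegative at points with label $-1$, and both kinds occur. So the constant is at most $\kappa\|u\|_K$ in absolute value. □

**Remark 3.1.** To obtain (2.1), take $m+1$ points and $B=1/\gamma$. If they all have the same label, there is no leave-one-out error. Otherwise, delete the index $i$ and move $\alpha_i$ to another support vector with the same label. This is possible for all but at most two indices. Lemma 3.2 then gives $\|h-h_S\|_\infty\le4\kappa^2\alpha_i$, so an error at $x_i$ requires $\alpha_i\ge1/(4\kappa^2)$. By (3.2) there are at most $4\kappa^2/\gamma^2+2$ leave-one-out errors.

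Let $d(\varepsilon)$ be the least dimension of a subspace of $\mathcal H_K$ within distance $\varepsilon$ of every $K_x$. It is smaller than the entropy bound by one logarithm. The proof is the usual maximal volume argument.

**Lemma 3.3.** *Under (H), $d(\varepsilon)\le3^sc_s(\log(1/\varepsilon))^{s-1}$ for all $\varepsilon$ below a threshold depending on $s$ and $c_s$. In particular, $s=1$ implies $\dim\mathcal H_K<\infty$.*

*Proof.* Maximize $\varepsilon^{-n}\operatorname{vol}(K_{t_1},\dots,K_{t_n})$ over $n\ge0$ and $t_1,\dots,t_n\in X$, where vol is the volume of the spanned parallelepiped. By compactness, only a bounded number of the $K_{t_j}$ can be farther than $\varepsilon/2$ from the span of their predecessors. So the quantity tends to zero uniformly as $n\to\infty$, and the maximum is attained.

Adding a point cannot increase it. Hence every $K_x$ is within $\varepsilon$ of the span, and $n\ge d(\varepsilon)$. Deleting a point cannot increase it either. Hence each $K_{t_j}$ has distance at least $\varepsilon$ from the span of the others, and there are functions $g_j$ with $g_j(t_i)=\delta_{ij}$ and $\|g_j\|_K\le1/\varepsilon$.

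Let $l=\min\{d(\varepsilon),\lfloor1/\varepsilon\rfloor\}$. The functions $\sum_{j\le l}v_jg_j$ with $|v_j|\le\varepsilon^2$ lie in the unit ball, and their values at $t_1,\dots,t_l$ fill a cube. Comparing volumes gives $\mathcal N(\varepsilon^3)\ge\varepsilon^{-l}$, so $l\le3^sc_s(\log(1/\varepsilon))^{s-1}$. For small $\varepsilon$ this is less than $\lfloor1/\varepsilon\rfloor$, and therefore $l=d(\varepsilon)$.

Finally, $n$ linearly independent functions $K_x$ force $d(\varepsilon)\ge n$ for small $\varepsilon$. This gives the last assertion. □

## 4 Cell Decomposition

Our examples have the following structure. The marginal $\rho_X$ is carried by a countable set, which is divided into finite *cells*. The label is constant on each cell, and $K(x,x')$ equals one fixed number $c_0$ whenever $x$ and $x'$ lie in different cells. Put $G=K-c_0$.

Let $n(x)$ be the number of occurrences of $x$ in the sample, and call $x$ *seen* if $n(x)>0$. For a cell $V$, consider vectors $\alpha\in\mathbb R_+^V$ supported on seen points. Write $|\alpha|=\sum_x\alpha_x$ and $G\alpha(x)=\sum_{x'\in V}G(x,x')\alpha_{x'}$, and let $\mathbf 1_x$ denote a coordinate vector. For $\beta\ge1$ define
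$$J_V(\alpha)=\frac1m\sum_{x\in V}n(x)\big(\beta-G\alpha(x)\big)_++\frac{|\alpha|}{C}.\tag{4.1}$$

**Lemma 4.1.** *For every solution of (1.1) there are a label $y^\circ$ and a number $\beta\ge1$ such that the following hold in each cell $V$ with label $y^\circ$.*

(i) *The coefficients of the solution, added over repeated points, form a minimizer $\alpha$ of $J_V$.*

(ii) *Every $x\in V$ with $G\alpha(x)\le0$ is misclassified.*

(iii) *If $C\max_{V\times V}|G|\cdot\sum_{x\in V}n(x)<m$, then all of $V$ is misclassified.*

*Proof.* Write $f=\sum_i\alpha_iy_iG(x_i,\cdot)+b'$, where $b'=b+c_0\sum_i\alpha_iy_i$ is again a free variable. Fix $b'$ at its value in the solution. The objective then splits into a sum over cells.

Take $y^\circ=1$ if $b'<0$ and $y^\circ=-1$ otherwise. On a cell with this label, $y^\circ f=G\alpha-|b'|$. This gives (i) with $\beta=1+|b'|$. If $G\alpha(x)\le0$, then $f(x)<0$ when $y^\circ=1$, and $f(x)\ge0$ when $y^\circ=-1$. This gives (ii). Under the hypothesis of (iii), the Lipschitz property of the hinge loss gives $J_V(\alpha)>J_V(0)$ for every $\alpha\ne0$. So $\alpha=0$ and (ii) applies. □

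We use equally many cells of each label, so no further information about the offset is needed.

**The first cell.** Take a kernel (2.2). Put $c_0=\varphi(0)$ and $g=\varphi-\varphi(0)$. Fix $0<v<u$ with $u^2+v^2=1$ and $\varphi'(1)v<a_1u$. Then
$$g(1)-g(u^2)\le\varphi'(1)v^2<a_1uv\le g(uv).\tag{4.2}$$
Given orthonormal vectors $e_0,\dots,e_N$, the cell consists of the unit vectors
$$q_i=ue_0+ve_i,\qquad p_i=ve_0-ue_i,\qquad1\le i\le N.\tag{4.3}$$
We have $G(q_i,p_i)=0$ and, for $i\ne j$,
$$G(p_i,p_j)=g(v^2)<G(q_i,p_j)=g(uv)<G(q_i,q_j)=g(u^2).$$
Call the cell *exposed* if both of the following hold:

(a) exactly one index $j$ has $n(q_j)>n(p_j)$, and for this index $n(p_j)=0$;

(b) $g(1)\max_in(p_i)<\big(g(uv)-g(v^2)\big)\sum_in(p_i)$.

**Lemma 4.2.** *In an exposed cell, for all $C>0$ and $\beta\ge1$, every minimizer $\alpha$ of $J_V$ is a multiple of $\mathbf 1_{q_j}$. Consequently $G\alpha(p_j)=0$.*

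*Proof.* We have $G(q_j,x)\ge g(uv)$ at every seen point. So $(\beta/g(uv))\mathbf 1_{q_j}$ has zero loss, and a minimizer satisfies $|\alpha|g(uv)\le\beta$.

Compare $\alpha$ with $\alpha^0=|\alpha|\mathbf 1_{q_j}$, which has the same penalty. At a seen point $p_i$ we have $G\alpha^0(p_i)\le\beta$, so the loss of $\alpha$ minus that of $\alpha^0$ is at least $(G\alpha^0-G\alpha)(p_i)$. At $q_i$ this difference is at least $-\big((G\alpha-G\alpha^0)(q_i)\big)_+$. Therefore
$$m\big(J_V(\alpha)-J_V(\alpha^0)\big)\ge\sum_x\alpha_x\Delta(x),$$
where
$$\Delta(x)=\sum_in(p_i)\big(g(uv)-G(x,p_i)\big)-\sum_in(q_i)\big(G(x,q_i)-G(q_j,q_i)\big)_+ .$$
Clearly $\Delta(q_j)=0$. For a seen point $q_l$ with $l\ne j$, condition (a) and (4.2) give
$$\Delta(q_l)=n(p_l)g(uv)-n(q_l)\big(g(1)-g(u^2)\big)>0.$$
For $x=p_l$ the second sum vanishes, and the first is positive by (b). Hence $\alpha$ vanishes outside $q_j$. □

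**The second cell.** The first cell occupies about $N$ dimensions, which is too many for (H). We now build one that is arbitrarily close to being four-dimensional. Its points are $p_i,q_i,r_i$ for $1\le i\le N$. Define
$$\psi(r_i)=(1,0,0,0),\qquad\psi(p_i)=(2,1,i,i^2),\qquad\psi(q_j)=(2,\,8j^2-5,\,-16j,\,8).$$
Then $\langle\psi(q_j),\psi(p_i)\rangle=8(i-j)^2-1$.

Put $H=800N^5(N+1)^2$. Let $E$ be the symmetric matrix with entries
$$E(r_i,q_j)=i+\delta_{ij},\qquad E(r_i,p_i)=H,\qquad E(x,x)=2H,$$
and zeros elsewhere. It is diagonally dominant, hence positive semidefinite. For $0<\eta\le1/(2H)$ set
$$A(x,x')=\langle\psi(x),\psi(x')\rangle+\eta E(x,x').\tag{4.4}$$
Direct inspection gives
$$-1\le A\le400N^4,\quad A(q_j,p_j)=-1,\quad A(q_j,q_l)\ge7,\quad A(q_j,p_i)\ge7\ \ (i\ne j).\tag{4.5}$$

The idea is as follows. Once $p_i$ is seen it becomes a center, and a small weight on it satisfies the constraint at $r_i$. The constraint that decides the optimum is therefore that of the first *unseen* index $j$. The cheapest center for that constraint is $q_j$, which misclassifies $p_j$.

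**Lemma 4.3.** *Suppose that $G=\sigma A$ on $V$, where $\sigma>0$, and that some $p_i$ is unseen. Let $j$ be the least such index. If $q_j$ is seen and $C\sigma\,n(r_j)\ge m$, then every minimizer $\alpha$ of $J_V$ has $G\alpha(p_j)<0$.*

*Proof.* After rescaling $\alpha$ by $\beta/\sigma$ and replacing $C$ by $C\sigma$, we may assume $\beta=\sigma=1$. Put
$$\tau=\frac{N+1}{H},\qquad\omega_0=N(N+1)\tau=\frac1{800N^4},\qquad\nu=2+\eta(j+1-\omega_0)\in[2,3].$$
The vector
$$\lambda=\big(1-(j-1)\tau\big)\mathbf 1_{q_j}+\tau\sum_{i<j}\mathbf 1_{p_i}$$
is supported on seen points and has $|\lambda|=1$. It satisfies $A\lambda\ge\nu$ at every point except $p_j$:

- at $r_i$ with $i<j$, we have $A\lambda\ge2+\eta\tau H=2+\eta(N+1)\ge\nu$;
- at $r_i$ with $i\ge j$, we have $A\lambda\ge2+\eta(j+1)(1-N\tau)\ge\nu$;
- at the other points, (4.5) gives $A\lambda\ge7(1-N\tau)-N\tau\ge3$.

Thus $\lambda/\nu$ has zero loss. Let $\alpha$ be a minimizer and put $\xi=(1-A\alpha(r_j))_+$. Since $Cn(r_j)\ge m$,
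$$\xi+|\alpha|\le CJ_V(\alpha)\le CJ_V(\lambda/\nu)=1/\nu.$$
It follows that $\alpha\ne0$ and
$$A\alpha(r_j)\ge1-\xi\ge1-\nu\xi\ge\nu|\alpha|.\tag{4.6}$$

Let $\omega=1-\alpha_{q_j}/|\alpha|$. We have $A(r_j,q_j)=2+\eta(j+1)$. Because $p_j$ is unseen, every other seen point $x$ has $A(r_j,x)\le2+\eta j$. Hence
$$A\alpha(r_j)\le\big(2+\eta(j+1-\omega)\big)|\alpha|.$$
Comparison with (4.6) yields $\omega\le\omega_0$, however small $\eta$ is. By (4.5),
$$A\alpha(p_j)\le\big(-(1-\omega)+400N^4\omega\big)|\alpha|<0.\qquad\square$$

**Remark 4.1.** Theorems 1 and 2 remain true when the constraints $\alpha_i\ge0$ are dropped and the penalty is $\sum_i|\alpha_i|$. In the first cell $G\ge0$, so replacing negative coefficients by zero improves the objective. In Lemma 4.3 one reads $|\alpha|$ as the $\ell^1$ norm and takes $\omega=1-(\alpha_{q_j})_+/|\alpha|$.

## 5 Probability Inequalities

The first inequality adapts the stable compression argument of Bousquet et al. (2020) to rules that are only approximately stable.

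Consider a rule that assigns to each nonempty separable subsample, indexed by $S$, a function $F_S$ with $y_iF_S(x_i)\ge1$ for $i\in S$. Write $F$ for its value on the whole sample. Call the sample *$\ell$-stable* if there is a nonempty set $T$ of at most $\ell$ indices such that $\|F_S-F\|_\infty\le1/3$ for all $S\supseteq T$.

**Lemma 5.1.** *For every integer $\ell\ge1$ and $0<\delta<1$,*
$$\operatorname{Prob}\Big\{\mathbf z\text{ is }\ell\text{-stable and }\mathcal R(F)>\frac{6\ell+4\log(1/\delta)}{m}\Big\}\le\delta.$$

*Proof.* Denote the threshold by $\varepsilon$. We may assume $\varepsilon<1$, so that $m\ge2\ell$. Divide the indices into $2\ell$ fixed groups, each of size at least $m/(4\ell)$.

On the event in question, some union $S$ of $\ell$ groups contains $T$. The set $\{(x,y):yF_S(x)\le1/3\}$ contains all errors of $F$, so its measure exceeds $\varepsilon$. It contains no sample point, because $y_iF_S(x_i)\ge2/3$ for every $i$. For fixed $S$, at least $m/4$ sample points are independent of $F_S$. The probability is therefore at most $\binom{2\ell}{\ell}e^{-m\varepsilon/4}\le\delta$. □

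For Proposition 2.1 we need a covering estimate. It combines Maurey's sampling argument (Pisier 1981) with the perceptron argument used by Zhang (2002). Entropy bounds for convex combinations of kernel functions go back to Smola et al. (2000).

**Lemma 5.2.** *Given $x_1,\dots,x_{2m}\in X$ and an integer $k\ge1$, there is a set of at most $(e(1+2m/k))^{2k}$ functions with the following property. Every $f^*=\sum_ic_iK_{x_i}$ with $\sum_i|c_i|\le k/(6\kappa^2)$ is within $1/6$ of one of them at all $2m$ points.*

*Proof.* Let $\mathcal A$ consist of $0$ and the functions $\pm K_{x_i}/(6\kappa^2)$. Each has norm at most $1/(6\kappa)$. Since $f^*/k$ is in the convex hull of $\mathcal A$, it is the mean of a random element of $\mathcal A$. Summing $k$ independent copies shows that some sum $g$ of $k$ elements satisfies
$$\|f^*-g\|_K^2\le k/(36\kappa^2).$$
If $|(f^*-g)(x_i)|>1/6$ for some $i$, add to $g$ the element $\pm K_{x_i}/(6\kappa^2)$ with the sign of this difference. This lowers $\|f^*-g\|_K^2$ by more than $1/(36\kappa^2)$. The process therefore stops within $k$ steps.

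So the sums of $2k$ elements of $\mathcal A$ form the required set. Their number is at most $\binom{4m+2k}{2k}\le(e(1+2m/k))^{2k}$. □

## 6 Rate Analysis

We prove the results in the order in which they were stated.

*Proof of Theorem 1.* With $u,v$ as in (4.2), put
$$D=\Big\lfloor\frac{a_1v^2}{3\gamma^2}\Big\rfloor,\qquad N=\big\lfloor\sqrt{m/D}\big\rfloor.$$
Both are as large as we wish when $\gamma_0$ is small and $m_0$ is large.

Take $D$ cells (4.3) of each label, in mutually orthogonal subspaces. Add a one-point cell $\{o\}$ with label $1$, orthogonal to all of them. This uses $2D(N+1)+1\le m$ dimensions. Give each $p_i$ the mass $(\log N)/(2m)$ and each $q_i$ the mass $1/(m\sqrt N)$. These masses add up to $\pi\le2(\log N)/N$. The remaining mass goes to $o$.

Let $w$ be $o$ plus the sum, over the $2D$ cells, of the label times the vector $e_0$ of that cell. Then $y\langle w,x\rangle\ge v$ almost surely. Since $K(x,x')-a_1\langle x,x'\rangle$ is positive semidefinite,
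$$\|\langle w,\cdot\rangle\|_K^2\le(2D+1)/a_1\le v^2/\gamma^2.$$
So the distribution has margin $\gamma$.

The binomial law with parameters $(m,\pi)$ is within total variation distance $\pi$ of the Poisson law with mean $m\pi$ (Barbour and Hall 1984). At a cost of $\pi$ in probability, we may therefore treat all counts $n(p_i)$ and $n(q_i)$ as independent Poisson variables, with means $\frac12\log N$ and $N^{-1/2}$ respectively. In this model, as $N\to\infty$,
$$\operatorname{Prob}\{n(q_i)\ge1,\ n(p_i)=0\}=\frac{1-o(1)}N,\qquad\operatorname{Prob}\{n(q_i)>n(p_i)\}\le\frac1N+\frac1{2N}.$$
Here the last term bounds $\operatorname{Prob}\{n(q_i)\ge2\}$. Condition (a) thus has probability at least
$$(1-o(1))\Big(1-\frac3{2N}\Big)^{N-1}\longrightarrow e^{-3/2}>0.22.$$
With probability tending to one, $\max_in(p_i)\le\sqrt N$ and $\sum_in(p_i)\ge N$, which gives (b). So for large $N$ the cells are exposed independently, each with probability at least $1/5$.

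By Hoeffding's inequality, each label has at least $D/10$ exposed cells, except with probability at most $2e^{-D/50}+\pi\le0.1$. This event does not involve $C$. On it, Lemmas 4.1 and 4.2 show that every solution misclassifies a point $p_j$ in each exposed cell with label $y^\circ$. Hence
$$\mathcal R(f_{\mathbf z})\ge\frac{D\log N}{20m}\ge c\,\frac{\log(m\gamma^2)}{m\gamma^2}.\qquad\square$$

*Proof of Proposition 2.1.* By Lemma 3.1 and (3.2), the solution satisfies $y_if_{\mathbf z}(x_i)\ge1$ for all $i$, and $\sum_i\alpha_i\le\gamma^{-2}\le k/(6\kappa^2)$. Thus $\|f_{\mathbf z}^*\|_\infty\le k/6$. If both labels occur, then $|b|\le k/6$. Otherwise $f_{\mathbf z}^*=0$, and we may take $b=\pm1$ without changing the classifier. A fixed set of at most $15k$ numbers approximates all these offsets within $1/6$.

Let $m\varepsilon\ge8$ and draw a second sample of size $m$. If $\mathcal R(f_{\mathbf z})>\varepsilon$, then with conditional probability at least $1/2$ the second sample contains at least $m\varepsilon/2$ errors. Apply Lemma 5.2 to the $2m$ points and add the approximate offsets. One of the resulting functions $g$ has $yg(x)\ge2/3$ on the whole first sample and $yg(x)\le1/3$ at $m\varepsilon/2$ or more points of the second.

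Now exchange the $i$th points of the two samples, independently for each $i$ and with probability $1/2$. This changes neither the joint law nor the set of functions $g$. For each $g$, the pattern just described has probability at most $2^{-m\varepsilon/2}$. Therefore
$$\operatorname{Prob}\{\mathcal R(f_{\mathbf z})>\varepsilon\}\le30k\big(e(1+2m/k)\big)^{2k}\,2^{-m\varepsilon/2},$$
and the conclusion follows. □

*Proof of Theorem 2.* We first construct the kernel. Put $a=6\theta+11$. For $k\ge k_0$, where $k_0$ is large in terms of $s$, set
$$M_k=2^{2^k},\qquad D_k=\big\lceil(\log M_k)^{s-1}\big\rceil,\qquad\sigma_k=M_k^{-10},\qquad\mu_k=M_k^{-a}.$$
*Block* $k$ consists of $D_k$ cells of each label, all of the second kind with $N=M_k^2$. Let $P_k$ be the number of points in the blocks up to $k$, and put $\zeta_k=\exp(-P_k^{1/(s-1)})$. On each cell of block $k$ the kernel is $\sigma_kA$, with $\eta=\zeta_k^2/(2H)$ in (4.4). Add a cell $\{o\}$ with label $1$ and $K(o,o)=1$. Between different cells the kernel is zero.

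Thus $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ for a map $\Phi$ into $\ell^2$ under which different cells use disjoint coordinates. A cell of block $k$ uses two groups of coordinates:

- four *main* coordinates, which carry $M_k^{-5}\psi(x)$;
- $3N$ *minor* coordinates, which carry a vector of norm at most $\zeta_k$.

By (4.5), $\|\Phi(x)\|\le20/M_k$ on block $k$. List the points, starting with $o$ and continuing block by block, and identify them with $1,\frac12,\frac13,\dots$. Put $\Phi(0)=0$ and interpolate $\Phi$ linearly. Then $\Phi$ is continuous, and $K$ is a Mercer kernel on $[0,1]$ with $\kappa=1$.

To verify (H), let $0<\varepsilon\le1/4$. Retain the coordinate of $o$, the main coordinates of the blocks with $20/M_k>\varepsilon/2$, and the minor coordinates of the blocks with $\zeta_k>\varepsilon/2$. Every $\Phi(x)$ lies within $\varepsilon$ of their span. Their number is
$$d\le1+\sum_{M_k<40/\varepsilon}8D_k+\big(\log(2/\varepsilon)\big)^{s-1}=O\big((\log(1/\varepsilon))^{s-1}\big),$$
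because $(\log M_k)^{s-1}$ grows geometrically when $s>1$. The unit ball of $\mathcal H_K$ consists of the functions $\langle w,\Phi(\cdot)\rangle$ with $\|w\|\le1$. Hence $\mathcal N(2\varepsilon)\le(3/\varepsilon)^d$, which proves (H).

Next we define the distribution. In each cell of block $k$, give $q_i$ and $r_i$ the mass $\mu_k$, and give $p_i$ the mass $\mu_k2^{-\lceil i/M_k\rceil}$. The blocks from $k$ onward have total mass at most
$$\sum_{l\ge k}6D_lM_l^{2-a}\le M_k^{-6\theta}.\tag{6.1}$$
The remaining mass goes to $o$.

Let $w$ have entry $1/2$ in the coordinate of $o$. In the first main coordinate of each cell of block $k$, let it have entry $y/M_k$, where $y$ is the label of the cell. Let its other entries be zero. Then $\|w\|\le1$, and $f=\langle w,\Phi(\cdot)\rangle$ satisfies $f(o)=1/2$ and $yf\ge M_k^{-6}$ on block $k$. For $t<1$, the set $\{|f|<t/2\}$ excludes $o$ and meets only blocks with $M_k^{-6}<t$. By (6.1) its mass is at most $t^\theta$. Normalizing $f$ only increases $|f|$, so (2.3) holds with $\gamma_\theta=1/2$.

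It remains to bound the error. For large $m$, choose $k$ such that $M=M_k$ satisfies
$$M^{3a}\le m<M^{6a}.\tag{6.2}$$
This is possible because $M_{k+1}=M_k^2$. There is an integer $1\le l\le M$ with
$$\tfrac18\log M\le m\mu_k2^{-l}<\tfrac14\log M.$$
Consider the following three events.

1. Every cell of block $k$ has an unseen point among its $M$ points $p_i$ of mass $\mu_k2^{-l}$.
2. Every $q_i$ and $r_i$ of block $k$ occurs at least $m\mu_k/2$ times.
3. Every cell of block $k+1$ receives at most $6mM^{4-2a}$ sample points.

Each point in the first event is unseen with probability at least $\exp(-2m\mu_k2^{-l})\ge M^{-1/2}$. Multinomial counts are negatively associated (Dubhashi and Ranjan 1998), so all $M$ such points of a given cell are seen with probability at most $(1-M^{-1/2})^M\le e^{-\sqrt M}$. By Chernoff's bounds, the second event fails at a given point with probability at most $e^{-M^{2a}/8}$. A cell of block $k+1$ has mass at most $3M^{4-2a}$, so the third event fails at a given cell with probability at most $e^{-M^a}$. For large $m$, all three events therefore hold with probability at least
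$$1-\exp(-M^{1/3})\ge1-\exp\big(-m^{1/(18a)}\big).$$

Assume that they hold. Take any $C>0$ and any solution, and let $y^\circ$ be given by Lemma 4.1.

*Case $C\ge2M^{a+10}$.* Here $C\sigma_kn(r_i)\ge m$ throughout block $k$. By Lemmas 4.1 and 4.3, the first unseen $p_j$ is misclassified in each of the $D_k$ cells of that block with label $y^\circ$. The masses of the $p_i$ are nonincreasing, so the first event shows that this point has mass at least $(\log M)/(8m)$. By (6.2),
$$\mathcal R(f_{\mathbf z})\ge\frac{(\log M)^s}{8m}\ge\frac{(\log m)^s}{8(6a)^s\,m}.$$

*Case $C<2M^{a+10}$.* On a cell $V$ of block $k+1$ we have $|K|\le400M^{-4}$. Hence
$$\frac Cm\max_{V\times V}|K|\sum_{x\in V}n(x)\le4800\,M^{10-a}<1.$$
By Lemma 4.1(iii), a whole cell of this block is misclassified. So $\mathcal R(f_{\mathbf z})\ge\mu_{k+1}\ge m^{-2/3}$, which exceeds the required bound for large $m$. □

**Remark 6.1.** For margin $\gamma$ and kernels satisfying (H), Corollary 2.1 of Wu and Zhou (2005) gives the order $(\log m+\log(1/\gamma))^s/m$. The term $\log m$ can be deleted. Indeed, in the proof of Proposition 2.1 one may replace Lemma 5.2 by a uniform $1/6$-net of the ball $\|f^*\|_K\le\kappa/\gamma^2$. This gives $O((\log(1/\gamma))^s/m)$ for small $\gamma$ and $C>m/\gamma^2$.

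The power $s>1$ cannot be lowered. In the last proof, move the mass of all blocks beyond $k+1$ to $o$. The new distribution has margin $\gamma=M^{-12}$, and for $m$ in the range (6.2) the same argument gives error at least $c(\log(1/\gamma))^s/m$.

*Proof of Theorem 3.* (i) By (2.3) with $t=m^{-2/\theta}$, condition (3.1) holds with $B=m^{2/\theta}/\gamma_\theta$, except with probability at most $1/m$. When it holds, Lemma 3.1 shows that $\widetilde f_{\mathbf z}$ and $h$ define the same classifier. We claim that the sample is then $\ell$-stable for the rule $S\mapsto h_S$, where
$$\ell=d(\varepsilon)+2,\qquad\varepsilon=\frac1{12\kappa B^2}.$$

If only one label occurs, any single index serves as $T$. Otherwise, let $\Pi$ be the orthogonal projection onto a subspace of dimension $d(\varepsilon)$ within $\varepsilon$ of every $K_x$. With $\alpha$ from (3.2), apply Carathéodory's theorem for cones to
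$$\sum_i\alpha_i\big(y_i\Pi K_{x_i},\,y_i,\,1\big).$$
We obtain $\alpha'\ge0$ giving the same sum and supported on a set $T$ of at most $d(\varepsilon)+2$ support vectors. The function $g=\sum_i\alpha_i'y_iK_{x_i}$ has $\Pi g=\Pi h^*$, so
$$\|h^*-g\|_K\le\varepsilon\sum_i(\alpha_i+\alpha_i')\le2B^2\varepsilon.$$
Lemma 3.2 gives $\|h-h_S\|_\infty\le4\kappa B^2\varepsilon=1/3$ for every $S\supseteq T$. This proves the claim.

By Lemma 3.3, $\ell=O((\log m)^{s-1})$, and Lemma 5.1 gives the confidence bound. Integrating the tail gives $\mathbf E\,\mathcal R(\widetilde f_{\mathbf z})\le(6\ell+5)/m$.

(ii) We use the standard argument with random labels (Ehrenfeucht et al. 1989). Choose $k$ by (6.2) and take the point $r_1$ from each of the $2D_k$ cells of block $k$. Give these points mass $1/m$ each and independent uniform labels. Put the remaining mass on $o$, with label $1$.

The vector $w$ from the proof of Theorem 2, with signs changed to match the new labels, separates the resulting distribution. Since $2D_k/m\le M^{-6\theta}$, condition (2.3) holds with $\gamma_\theta=1/2$. Each chosen point is unseen with probability $(1-1/m)^m\ge1/4$, and its label is then independent of the sample. So every algorithm has expected error at least $D_k/(4m)$ on average over the labels. By (6.2), this is at least $c'(\log m)^{s-1}/m$. □

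*Proof of Proposition 2.2.* For $f^*\in\mathcal H_K$, let $\Omega_S(f^*)$ be the least value of $\sum_{i\in S}\alpha_i$ over representations $f^*=\sum_{i\in S}\alpha_iy_iK_{x_i}$ with $\alpha_i\ge0$, and let it be $+\infty$ if there is none. This function is convex. Write $\Omega$ for the whole sample, so that $\Omega\le\Omega_S$.

Put $Q(f)=\|f^*\|_K^2+b^2$. Let $F_S$ minimize $(\Omega_S,Q)$ lexicographically subject to $y_if(x_i)\ge1$ for $i\in S$. As in the preceding proof, Lemma 3.1 gives $f_{\mathbf z}=F$ except with probability at most $1/m$.

The set
$$U=\{f:\Omega(f^*)<\Omega(F^*)\}\cup\{f:\Omega(f^*)=\Omega(F^*),\ Q(f)<Q(F)\}$$
is convex. It does not meet the intersection of the $m$ half-spaces $y_if(x_i)\ge1$, and that intersection is nonempty. By Helly's theorem in dimension $d+1$, at most $d+1$ of these constraints already exclude $U$. By Carathéodory's theorem, $F^*$ has an optimal representation with at most $d+1$ centers. Let $T$ collect the indices of these constraints and centers.

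Let $S\supseteq T$. Then $F$ is feasible for $S$ and $\Omega_S(F^*)=\Omega(F^*)$. Hence the pair $(\Omega(F_S^*),Q(F_S))$ is lexicographically at most $(\Omega(F^*),Q(F))$. If $F_S\ne F$, the convexity of $\Omega$ and the strict convexity of $Q$ put $(F+F_S)/2$ in $U$. But this midpoint satisfies all constraints indexed by $T$, a contradiction.

So $F_S=F$, the sample is $(2d+2)$-stable, and Lemma 5.1 completes the proof. □
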